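\documentclass[12pt,reqno]{amsart}

\usepackage{amssymb}

\newcommand{\R}{{\mathbb R}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\AAA}{{\mathcal A}}
\newcommand{\DD}{{\mathcal D}}
\newcommand{\UU}{{\mathcal U}}
\newcommand{\ul}{\underline{l}}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remarks}[lemma]{Remarks}

\begin{document}

\title[Generic finite games by counting parameters]
{Transversality for generic finite games by counting parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}


\subjclass[2020]{91A06, 91A10}

\keywords{Generic finite games, transversality,
projective spaces, polynomial parametrization}

\begin{abstract}
The mixed strategy combinations of a finite game lie in a product
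of real projective spaces. Hertling and Vuji\'c proved that for a
generic game the boundary hyperplanes, the hyperplanes at infinity
and the indifference hypersurfaces are smooth in this product,
and that any family of them is transversal if its indifference
conditions contain no cycle. This paper gives an elementary proof.
After a translation and a rescaling, a failure of transversality
becomes a linear condition. Therefore the degenerate systems of
equations can be written with fewer parameters than they have
coefficients. The proof needs only linear algebra and the inverse
function theorem. The theorems of Sard, Fubini and
Tarski--Seidenberg are not used, and the exceptional set is
obtained as the zero set of a nonzero polynomial.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}\label{c1}

Many statements about finite games in normal form are true only
for generic utility functions. The best known one says that the
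number of Nash equilibria is finite and odd
\cite{Wi71}\cite{Ro71}\cite{Ha73}. Behind it stands the
transversality of hypersurfaces of two kinds. On a hypersurface
of the first kind, some pure strategy has probability zero.
On one of the second kind, some player is indifferent between
two pure strategies.

Hertling and Vuji\'c \cite[Theorem 3.1]{HV24} established this
transversality in a strong form. They extend the hypersurfaces to
a product $\P^\AAA W$ of real projective spaces and add the
hyperplanes at infinity. They call a set of these hypersurfaces
{\it good} if for each player the pairs of strategies in its
indifference conditions are the edges of a forest. Their theorem
says that, outside a semialgebraic set of games of codimension at
least one, all the hypersurfaces are smooth and each good set is
transversal at every point of $\P^\AAA W$.

Their proof adapts an argument of Khovanskii \cite{Kh77} and rests
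on three general theorems. Sard's theorem is applied to the
constant terms of the equations, Fubini's theorem brings in the
other coefficients, and the Tarski--Seidenberg theorem on
projections shows that the exceptional set is semialgebraic.

We prove the full statement, Theorem \ref{t3.1} below, with one
parameter count in place of these three theorems. Suppose that
$r$ polynomials, which together involve $d$ variables, vanish at
a point, and that their gradients there satisfy a linear relation
with nonzero coefficients. Move the point to the origin. This
takes $d$ parameters. Rescale the polynomials so that the gradients
have sum zero. This takes $r-1$ parameters. The new polynomials
satisfy $r+d$ fixed linear conditions, and for the polynomials
which come from games these conditions are independent. So one
parameter is lost, and the coefficients of the original system
satisfy a nontrivial polynomial equation.

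The other proofs of generic regularity which we know also appeal
to a general genericity theorem. For Nash equilibria, this is
Sard's theorem or a variant of it in \cite{Ha73} and \cite{GPS93},
and parametric transversality in \cite{Ri94}. Abo, Portakal and
Sodomaco \cite[section 2.3]{APS25} treat the equations of totally
mixed equilibria over the complex numbers in a few lines, using
the smoothness of the zero scheme of a general section of a
globally generated vector bundle. Quoting such a theorem would
shorten the text of \cite{HV24}, but the work would then lie in
the quoted theorem. Here the whole genericity argument consists of
the Lemmas \ref{t4.2} and \ref{t4.4}, which are proved by
linear algebra.

The count has classical ancestors. Adding up the equations with
multipliers is the Cayley trick \cite{GKZ94}\cite{CCDDS13}.
Our parametrization is a variant of the Horn--Kapranov
uniformization of discriminants
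\cite{Ka91}\cite[ch.~9.3]{GKZ94}, which moves a singular point
with nonzero coordinates to $(1,...,1)$ by a torus action.
Neuhaus, Portakal, Sodomaco and Tung \cite{NPST26} use that
uniformization to produce degenerate games. Kayser, Kocutar and
Verdonck \cite[section 3.2]{KKV26} move a degenerate point to a
base point by a group action in their study of games of format
$(2,3,3)$. From \cite{HV24} we keep the restriction to
intersections of hyperplanes and the observation that forests
lead to independent coefficients. The contribution of this paper
is the count with translations in Lemma \ref{t4.4} and the
resulting proof of the theorem. Translations reach every point of
a chart and give a polynomial parametrization, so that no
dimension theory is needed.

Section \ref{c2} fixes the notations, and section \ref{c3} states
the theorem. Section \ref{c4} carries out the parameter count.
Section \ref{c5} applies it to games.

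\section{Finite games and their multilinear forms}\label{c2}

The notations in this section are close to those in \cite{HV24}.

\begin{definition}\label{t2.1}
(a) Let $\AAA=\{1,...,m\}$ with $m\geq 1$ be the set of players.
Player $i$ has the pure strategies
$S^i=\{s^i_0,...,s^i_{n_i}\}$, where $n_i\geq 1$. Put
$S:=S^1\times...\times S^m$ and
\begin{gather*}
J^i_0:=\{0,...,n_i\},\qquad J^i_\infty:=J^i_0\cup\{\infty\},\\
J^{i,2}_0:=\{(j,k)\in J^i_0\times J^i_0\,|\, j<k\}.
\end{gather*}
A {\it game} is a tuple $U=(U^1,...,U^m)$ of utility functions
$U^i:S\to\R$. The games form the vector space $\UU:=(\R^S)^m$.

\medskip
(b) Let $W^i$ be the real vector space with basis $S^i$, let
$\gamma^i_0,...,\gamma^i_{n_i}$ be the dual basis, and put
$$\gamma^i_\infty:=\gamma^i_0+...+\gamma^i_{n_i}.$$
These linear forms are also regarded as functions on
$W:=W^1\times...\times W^m$. The mixed strategy combinations are
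the points with nonnegative coordinates in the affine space
$$A:=\{g\in W\,|\,\gamma^i_\infty(g)=1\textup{ for all }i\in\AAA\}.$$
We write $g=(g^i,g^{-i})$ to single out the $i$-th component
of $g\in W$.

\medskip
(c) Let $V^i_W:W\to\R$ be the multilinear form which agrees with
$U^i$ on $S$. For $(j,k)\in J^{i,2}_0$ define
\begin{equation}\label{2.1}
\Lambda^i_{jk}:W\to\R,\qquad
\Lambda^i_{jk}(g):=V^i_W(s^i_j-s^i_k,\,g^{-i}).
\end{equation}
This is what player $i$ gains against $g^{-i}$ by switching from
$s^i_k$ to $s^i_j$. Its restriction to $A$ is called
$\lambda^i_j-\lambda^i_k$ in \cite{HV24}.

\medskip
(d) A set $R^i\subset J^{i,2}_0$ is a {\it forest} if the graph
with vertices $J^i_0$ and edges $R^i$ has no cycle.
\end{definition}

\begin{lemma}\label{t2.2}
(a) Any $n_i+1$ of the $n_i+2$ forms $\gamma^i_j$,
$j\in J^i_\infty$, are a basis of the dual space of $W^i$.

(b) If $R^i$ is a forest, the vectors $s^i_j-s^i_k$,
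$(j,k)\in R^i$, are linearly independent.

(c) Let $E^b\subset W^b$, $b\in\AAA$, be linearly independent sets.
By a suitable choice of $U^i$, the values of $V^i_W$ on
$E^1\times...\times E^m$ can be prescribed arbitrarily.
\end{lemma}

{\bf Proof:}
(a) Up to a scalar, the definition of $\gamma^i_\infty$ is the only
linear relation between these forms, and it involves all of them.

(b) In a nontrivial relation, the edges with nonzero coefficients
would form a nonempty forest. If $j$ is a leaf of it, then $s^i_j$
occurs in exactly one term and cannot cancel.

(c) Extend each $E^b$ to a basis. A multilinear form can be
prescribed arbitrarily on a product of bases. Take as $U^i$ its
restriction to $S$.
\hfill$\Box$

\section{The projective compactification and generic games}\label{c3}

The space $\P^\AAA W:=\P W^1\times...\times\P W^m$ is a compact
manifold. A subset is {\it Zariski closed} if it is the common zero
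set of real polynomials on $W$ which are homogeneous in each $g^i$.
For $i\in\AAA$ and $j\in J^i_\infty$ consider the hyperplane
\begin{equation}\label{3.1}
H^{i,j}:=\{\gamma^i_j=0\}\subset\P^\AAA W.
\end{equation}
We identify $A$ with its image in $\P^\AAA W$, which is the
complement of $H^{1,\infty}\cup...\cup H^{m,\infty}$. For
$j\in J^i_0$ the hyperplane $H^{i,j}$ is the closure of the
affine hyperplane $\{\gamma^i_j=0\}$ in $A$. For
$(j,k)\in J^{i,2}_0$ let
\begin{equation}\label{3.2}
H^{i,(j,k)}:=
\overline{\{g\in A\,|\,\Lambda^i_{jk}(g)=0\}}^{\,Zar}
\subset\P^\AAA W
\end{equation}
be the Zariski closure of the indifference set. It depends on $U$.

A {\it good set} is a family
\begin{equation}\label{3.3}
H^{i,j}\quad(i\in\AAA,\ j\in T^i),\qquad
H^{i,(j,k)}\quad(i\in\AAA,\ (j,k)\in R^i),
\end{equation}
where the sets $T^i\subset J^i_\infty$ are arbitrary and the sets
$R^i\subset J^{i,2}_0$ are forests.

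A subset of a manifold is a {\it smooth hypersurface} if near each
of its points it is the zero set of a {\it defining function},
that is, of a $C^\infty$-function with nonvanishing differential.
The empty set is allowed, which is needed for $m=1$.
A family of smooth hypersurfaces is {\it everywhere transversal}
if, for each point $p$, the members through $p$ have defining
functions whose differentials at $p$ are linearly independent.

\begin{theorem}\label{t3.1}
For any $\AAA$ and $S$ as in Definition \ref{t2.1} there is a
nonzero polynomial on $\UU$ whose zero set $\DD$ has the following
property. If $U\in\UU-\DD$, then all the sets $H^{i,j}$ in
\eqref{3.1} and $H^{i,(j,k)}$ in \eqref{3.2} are smooth
hypersurfaces in $\P^\AAA W$, and every good set is everywhere
transversal.
\end{theorem}

The zero set of a nonzero polynomial is semialgebraic, has
codimension at least one and has Lebesgue measure 0. So
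Theorem \ref{t3.1} contains all of \cite[Theorem 3.1]{HV24}.
We prove it in section \ref{c5}, after two lemmas on polynomials.

\section{Degenerate systems of polynomials}\label{c4}

\begin{definition}\label{t4.1}
A subset of a finite dimensional real vector space is {\it thin}
if some nonzero polynomial vanishes on it.
\end{definition}

A finite union of thin sets is thin (multiply the polynomials).
So is the preimage of a thin set under a surjective linear map
(compose the polynomial with the map). The next lemma and its
proof are classical.

\begin{lemma}\label{t4.2}
For $N\geq 1$, the image of a polynomial map
$\Phi:\R^{N-1}\to\R^N$ is thin.
\end{lemma}

{\bf Proof:}
Let $\delta\geq 1$ be an integer which bounds the degrees of
$\Phi_1,...,\Phi_N$, and choose an integer $k>(N\delta)^{N-1}$.
The $k^N$ products $\Phi_1^{\alpha_1}\cdots\Phi_N^{\alpha_N}$
with $0\leq\alpha_1,...,\alpha_N<k$ have degrees less than
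$N\delta k$. So they lie in a vector space of dimension at most
$(N\delta k)^{N-1}<k^N$. A nontrivial linear relation between them
is a nonzero polynomial $Q$ with $Q\circ\Phi=0$.
\hfill$\Box$

\begin{definition}\label{t4.3}
Let $x=(x_1,...,x_d)$ be variables, $d\geq 0$, and let $r\geq 1$.

(a) A subspace of $\R[x]$ is {\it divisor closed} if it is spanned
by a finite nonempty set of monomials which contains, with any
monomial, all monomials dividing it. In particular it contains $1$.

(b) A tuple $f=(f_1,...,f_r)\in\R[x]^r$ is {\it degenerate} if
there are $y\in\R^d$ and $\mu\in\R^r-\{0\}$ with
\begin{equation}\label{4.1}
f_1(y)=...=f_r(y)=0,\qquad\sum_{a=1}^r\mu_a\nabla f_a(y)=0.
\end{equation}
It is {\it fully degenerate} if this is possible with all
$\mu_a\neq 0$.
\end{definition}

\begin{lemma}\label{t4.4}
Let $P_1,...,P_r\subset\R[x]$ be divisor closed. Then the degenerate
tuples form a thin subset of $P:=P_1\times...\times P_r$.
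\end{lemma}

{\bf Proof:}
In a degenerate tuple, the entries with $\mu_a\neq 0$ form a fully
degenerate subtuple. There are finitely many ways to pass to a
subtuple, and each is a surjective linear map. So it suffices to
show, for all $r$ and $P_1,...,P_r$, that the fully degenerate
tuples form a thin set.

A variable which occurs in no $P_a$ plays no role in \eqref{4.1}
and can be deleted. After that, each of the monomials $x_1,...,x_d$
lies in some $P_a$, as these spaces are divisor closed. The linear map
$$P\to\R^r\times\R^d,\qquad
h\mapsto\Bigl(h_1(0),...,h_r(0),\ \sum_{a=1}^r\nabla h_a(0)\Bigr),$$
is surjective, because the tuples whose only nonzero entry is $1$ or
some $x_t$ yield all standard basis vectors. Its kernel $K$ thus has
dimension $\dim P-r-d$. With $\nu_1:=1$ define
\begin{equation}\label{4.2}
\begin{split}
\Phi:K\times\R^d\times\R^{r-1}&\to P,\\
(h,y,\nu_2,...,\nu_r)&\mapsto\bigl(\nu_a\,h_a(x-y)\bigr)_{a=1,...,r}.
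\end{split}
\end{equation}
By the binomial formula each $P_a$ is invariant under translations,
so $\Phi$ is a well defined polynomial map. Its domain has dimension
$$(\dim P-r-d)+d+(r-1)=\dim P-1.$$
By Lemma \ref{t4.2} its image is thin.

Now let $f$ satisfy \eqref{4.1} with all $\mu_a\neq 0$. We can
suppose $\mu_1=1$. Put $h_a(x):=\mu_af_a(x+y)$. Then \eqref{4.1}
says $h\in K$, and $f=\Phi(h,y,\mu_2^{-1},...,\mu_r^{-1})$ lies in
the image of $\Phi$.
\hfill$\Box$

\section{Proof of Theorem \ref{t3.1}}\label{c5}

For $\ul=(l_1,...,l_m)\in\prod_{i\in\AAA}J^i_\infty$, the affine space
$$C_{\ul}:=\{g\in W\,|\,\gamma^i_{l_i}(g)=1
\textup{ for all }i\in\AAA\}$$
projects diffeomorphically onto an open subset of $\P^\AAA W$, with
which we identify it. These charts cover $\P^\AAA W$.
The function $\Lambda^i_{jk}$ is homogeneous in each component of
$g$, so it has a well defined zero set
$$Z^{i,(j,k)}:=\{\Lambda^i_{jk}=0\}\subset\P^\AAA W.$$
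The first two steps prove the theorem with $Z^{i,(j,k)}$ in place of
$H^{i,(j,k)}$. The third step shows that the two sets agree for
$U\notin\DD$.

\medskip
{\bf Step 1: The set $\DD$.}
Fix a chart $C_{\ul}$, forests $R^i$ which are not all empty, and
sets $T^i\subset J^i_\infty$ such that
\begin{equation}\label{5.1}
L:=\{g\in C_{\ul}\,|\,\gamma^i_j(g)=0
\textup{ for all }i\in\AAA,\ j\in T^i\}
\end{equation}
is not empty. Then $L$ is a product of affine subspaces
$L^b\subset W^b$, $b\in\AAA$. As $0\notin L^b$, there are linearly
independent vectors $v^b_0,...,v^b_{d_b}$ with
$$L^b=\{v^b_0+x^b_1v^b_1+...+x^b_{d_b}v^b_{d_b}\,|\,
x^b_1,...,x^b_{d_b}\in\R\}.$$
The $x^b_t$ are coordinates on $L$. With $x^b_0:=1$, multilinearity
gives
\begin{equation}\label{5.2}
\Lambda^i_{jk}|_L=\sum_{(t_b)_{b\neq i}}
V^i_W\bigl(s^i_j-s^i_k,\,(v^b_{t_b})_{b\neq i}\bigr)
\cdot\prod_{b\neq i}x^b_{t_b},
\end{equation}
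where $t_b$ runs through $\{0,...,d_b\}$. The monomials
$\prod_{b\neq i}x^b_{t_b}$ span a divisor closed space $P^i$.
By Lemma \ref{t2.2} (b) and (c), the coefficients in \eqref{5.2} can
be prescribed arbitrarily, for all $(j,k)\in R^i$ at once, by a
choice of $U^i$. Hence the linear map
\begin{equation}\label{5.3}
\UU\to\prod_{i\in\AAA}\ \prod_{(j,k)\in R^i}P^i,\qquad
U\mapsto\bigl(\Lambda^i_{jk}|_L\bigr)_{i\in\AAA,\,(j,k)\in R^i},
\end{equation}
is surjective. By Lemma \ref{t4.4}, the games $U$ for which the tuple
in \eqref{5.3} is degenerate form a thin set.

There are finitely many choices of $\ul$, $(R^i)$ and $(T^i)$. So one
nonzero polynomial on $\UU$ vanishes on all these thin sets. Let
$\DD$ be its zero set, and suppose from now on $U\in\UU-\DD$.

\medskip
{\bf Step 2: Smoothness and transversality.}
Let $p$ be a point of a chart $C_{\ul}$. Consider sets
$T^i\subset J^i_\infty$ and forests $R^i$ such that the functions
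\begin{equation}\label{5.4}
\gamma^i_j\quad(i\in\AAA,\ j\in T^i),\qquad
\Lambda^i_{jk}\quad(i\in\AAA,\ (j,k)\in R^i)
\end{equation}
on $C_{\ul}$ all vanish at $p$. We claim that their differentials at
$p$ are linearly independent.

Take a linear relation between these differentials and restrict it
to the space $L$ in \eqref{5.1}, which contains $p$. The terms
$d\gamma^i_j$ drop out. If there are any terms $d\Lambda^i_{jk}$,
their coefficients must be zero, since the tuple in \eqref{5.3} is
not degenerate.

A relation between the $d\gamma^i_j$ on the tangent space
$\prod_{i\in\AAA}\ker(\gamma^i_{l_i}:W^i\to\R)$ of $C_{\ul}$ remains.
We have $l_i\notin T^i$. We also have $|T^i|\leq n_i$, by
Lemma \ref{t2.2} (a) and because $p^i\neq 0$. By the same lemma, the
forms $\gamma^i_j$ with $j\in T^i\cup\{l_i\}$ are linearly
independent. So those with $j\in T^i$ stay independent on
$\ker\gamma^i_{l_i}$, and the relation is trivial. This proves
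the claim.

For a single function, the claim says that $H^{i,j}$ and
$Z^{i,(j,k)}$ are smooth hypersurfaces, with defining functions
$\gamma^i_j$ and $\Lambda^i_{jk}$. For those members of a good set
which pass through $p$, it gives the transversality at $p$, because
a subset of a forest is a forest.

\medskip
{\bf Step 3: The equality $H^{i,(j,k)}=Z^{i,(j,k)}$.}
Write $H$ and $Z$ for these sets. $Z$ is Zariski closed, and $H$ is
the Zariski closure of $Z\cap A$. Therefore $H\subset Z$.

Conversely, let $p\in Z$, choose a chart which contains $p$, and put
$B:=\{b\in\AAA\,|\,\gamma^b_\infty(p)=0\}$. By Step 2 and the
inverse function theorem, $\Lambda^i_{jk}$ and the $\gamma^b_\infty$
with $b\in B$ are part of a system of local coordinates centered at
$p$. Let $p_\varepsilon$ be the point where these $\gamma^b_\infty$
have the value $\varepsilon$ and all other coordinates are $0$.
For small $\varepsilon\neq 0$ none of
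$\gamma^1_\infty,...,\gamma^m_\infty$ vanishes at $p_\varepsilon$,
so $p_\varepsilon\in Z\cap A\subset H$. As $H$ is also closed in the
manifold topology, $p=\lim_{\varepsilon\to 0}p_\varepsilon\in H$.
This finishes the proof of Theorem \ref{t3.1}.
\hfill$\Box$

\begin{remarks}\label{t5.1}
(i) The equality in Step 3 is stated in \cite[section 5]{HV24}
without a condition on $U$. It can fail for special games. If $m=2$
and $\Lambda^1_{01}=\gamma^2_\infty$, then $H^{1,(0,1)}$ is empty and
$Z^{1,(0,1)}=H^{2,\infty}$. So the proof in \cite{HV24} needs
Step 3 as well, and the step applies there without change.

(ii) Lemma \ref{t4.4} is not a disguised form of Sard's theorem.
Its proof works over every infinite field, because it uses the
linear terms as well as the constant terms. Moving the constant
terms alone, as one does with Sard's theorem, does not work in this
generality. The system
$$(x_2x_3-c_1,\ x_1x_3-c_2,\ x_1x_2-c_3)$$
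has the shape \eqref{5.3} for three players with two pure strategies
each, and its Jacobian determinant is $2x_1x_2x_3$. Over an
algebraically closed field of characteristic $2$ it is degenerate
whenever $c_1c_2c_3\neq 0$, namely at the point with
$x_a=\sqrt{c_1c_2c_3}/c_a$.
\end{remarks}

The charts in \cite{HV24} are the $C_{\ul}$ with all $l_i\neq 0$,
among them $A=C_{(\infty,...,\infty)}$, and the defining maps used
there are the functions \eqref{5.4}. So we also recover
\cite[Corollary 5.2]{HV24}.

\begin{corollary}\label{t5.2}
Let $U\in\UU-\DD$, and let $p\in C_{\ul}$ lie on all members of a
good set \eqref{3.3}. Then the Jacobian matrix at $p$ of the
functions \eqref{5.4} on $C_{\ul}$ has full row rank.
\end{corollary}

{\bf Proof:}
By Step 3 these functions vanish at $p$. Now apply the claim in
Step 2.
\hfill$\Box$

\begin{thebibliography}{CCDDS13}

\bibitem[APS25]{APS25} H. Abo, I. Portakal, L. Sodomaco:
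A vector bundle approach to Nash equilibria.
arXiv:2504.03456.

\bibitem[CCDDS13]{CCDDS13} E. Cattani, M.A. Cueto, A. Dickenstein,
S. Di Rocco, B. Sturmfels: Mixed discriminants.
Math. Z. {\bf 274} (2013), 761--778.

\bibitem[GKZ94]{GKZ94} I.M. Gelfand, M.M. Kapranov, A.V. Zelevinsky:
Discriminants, resultants, and multidimensional determinants.
Birkh\"auser, Boston, 1994.

\bibitem[GPS93]{GPS93} F. G\"ul, D. Pearce, E. Stacchetti:
A bound on the proportion of pure strategy equilibria in generic
games. Math. Oper. Res. {\bf 18} (1993), 548--552.

\bibitem[Ha73]{Ha73} J.C. Harsanyi:
Oddness of the number of equilibrium points: a new proof.
Internat. J. Game Theory {\bf 2} (1973), 235--250.

\bibitem[HV24]{HV24} C. Hertling, M. Vuji\'c:
Mixed extensions of generic finite games embedded into products of
real projective spaces. Preprint, arXiv, December 2024.

\bibitem[Ka91]{Ka91} M.M. Kapranov:
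A characterization of $A$-discriminantal hypersurfaces in terms of
the logarithmic Gauss map. Math. Ann. {\bf 290} (1991), 277--285.

\bibitem[KKV26]{KKV26} L. Kayser, J. Kocutar, M. Verdonck:
Nash discriminants and the maximum number of Nash equilibria of
binary games. arXiv:2612.50105.

\bibitem[Kh77]{Kh77} A.G. Khovanskii:
Newton polyhedra and toroidal varieties.
Funct. Anal. Appl. {\bf 11} (1977), 289--296.

\bibitem[NPST26]{NPST26} E. Neuhaus, I. Portakal, L. Sodomaco, K. Tung:
Nashtopes and their $A$-discriminants. arXiv:2610.29889.

\bibitem[Ri94]{Ri94} K. Ritzberger:
The theory of normal form games from the differentiable viewpoint.
Internat. J. Game Theory {\bf 23} (1994), 207--236.

\bibitem[Ro71]{Ro71} J. Rosenm\"uller:
On a generalization of the Lemke--Howson algorithm to noncooperative
$N$-person games. SIAM J. Appl. Math. {\bf 21} (1971), 73--79.

\bibitem[Wi71]{Wi71} R. Wilson:
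Computing equilibria of $N$-person games.
SIAM J. Appl. Math. {\bf 21} (1971), 80--87.

\end{thebibliography}

\end{document}
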